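# Domain adaptation under arbitrary noise interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural causal model relates a source and a target population by keeping the structural equations fixed and changing the noise distributions. We determine the causal graphs on which this assumption alone makes domain adaptation generically possible. The equations are nonlinear and nonparametric, and every noise distribution may change, including that of the label. If the label has a child and its Markov blanket has at least two nodes, then for generic smooth mechanisms one labeled source and the unlabeled target determine the target joint law. This holds simultaneously for all target noise densities. The graph need not be known: it suffices to know that the label affects some covariate. On every other graph, identification fails for an open dense set of mechanisms. We give one estimator whose risk converges to the oracle target risk, with a polynomial rate for Lipschitz noise densities after an arbitrarily small random perturbation of the mechanisms.

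## 1 Introduction

Domain adaptation (DA) asks for a predictor that works on a target population, from which only covariates are observed, given labeled data from a different source population. Nothing can be guaranteed until a model ties the two populations together. Chen and Bühlmann (2021) tie them together through *noise interventions* in a structural causal model (SCM): the equations stay fixed and the noise distributions change.

Their analysis of linear SCMs with mean shifts met three obstacles. An intervention on the label can be invisible in the covariates, which led them to use several sources and conditionally invariant components. When the covariates include both causes and effects of the label, their methods must be told which is which. Finally, the analysis depends on linearity. They left open both the general mixed-causal-anticausal problem and the extension to nonlinear SCMs.

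These obstacles raise basic questions about the framework. If every noise distribution may change, on which graphs is DA possible at all? How much must be known about the graph? Can any method reach the risk of an oracle that sees the target labels?

**Our contributions:** We answer these questions for acyclic SCMs with independent noise and generic smooth mechanisms. First, we give a necessary and sufficient graphical condition for DA under arbitrary noise interventions (Theorems 1 and 3). Second, we show that one source and one piece of causal knowledge suffice, namely that the label affects some covariate. A single estimator then attains the oracle risk on all anticausal and mixed graphs that meet the condition (Corollary 2), and Theorem 4 gives polynomial rates. Third, we treat unbounded variables on a known graph (Corollary 5). For mean shifts in additive noise models whose mechanisms are monotone in the label, we also list the exceptions exactly (Proposition 6).

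Section 2 reviews earlier work, Section 3 sets up the problem and Section 4 states the guarantees. The appendices contain the proofs.

## 2 Related work

**Theoretical DA frameworks:** Schölkopf et al. (2012) argued that the causal direction governs the value of unlabeled data. Most identification results assume an invariant conditional distribution. It may be that of the label given some covariates (Magliacane et al., 2018), of some features given the label (Garg et al., 2020; Wu et al., 2023), or of most covariates given the label and the rest (Chen, Zaharia and Zou, 2022). Zhang et al. (2013) and Gong et al. (2018) let class-conditional laws change within parametric families, and assume a linear independence condition across those families. Kong et al. (2022) and Ng et al. (2025) allow nonlinear latent models, but need many sources and restrict the changes. In our model, no conditional law need be invariant, and the change at each node is infinite-dimensional.

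**Previous DA methods under SCMs:** Du and Xiang (2022) and Goddard and Xiang (2026) develop weaker forms of invariance, and both recall the mixed problem as open. Ha and Chen (2025) use a few target labels in linear anticausal models. The closest model to ours is the mechanism transfer model of Teshima, Sato and Sugiyama (2020), in which only the laws of independent noise variables change. Their method needs several sources and labeled target data. Montagna and Locatello (2026) identify such an SCM from three environments in which every variable is observed.

**Identification with an unobserved variable:** The target label can be viewed as a latent variable. Kotlarski (1967), Schennach and Hu (2013) and Gassiat, Le Corff and Lehéricy (2022) treat measurements of a latent variable with additive noise. Hu and Schennach (2008) study nonadditive models under completeness and conditional independence assumptions. We assume neither additivity nor completeness.

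Our proof compares a covering number with a small-ball probability, as in the embedding theorems of Sauer, Yorke and Casdagli (1991) and Hunt and Kaloshin (1999). That functions of few variables are too scarce to imitate functions of more variables is an idea of Vitushkin and Kolmogorov (see Kolmogorov and Tikhomirov, 1959). The decoupling step follows Costello, Tao and Vu (2006). The new difficulties are that a perturbation must respect a sparse graph, and that it must also defeat explanations based on a wrong causal order.

## 3 Preliminaries and problem setup

### 3.1 Background on structural causal models

Let $V=(V_0,\dots,V_d)=(Y,X)$ take values in $[0,1]^{d+1}$, and let $G$ be a directed acyclic graph on its coordinates. The *Markov blanket* of $Y$ consists of its parents, its children and the other parents of its children.

Let $\mathcal M(G)$ be the set of tuples $\kappa=(\kappa_j)$ of conditional densities $\kappa_j(v_j\mid v_{\mathrm{pa}(j)})$ that are $C^\infty$ and positive on the closed cube. With the $C^\infty$ topology this is a Baire space. A property is *generic* if it holds on a countable intersection of open dense sets. Each $\kappa$ defines the SCM

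$$V_j=f_j(V_{\mathrm{pa}(j)},\varepsilon_j),\qquad j=0,\dots,d, \tag{1}$$

where $f_j(v_{\mathrm{pa}(j)},\cdot)$ is the quantile function of $\kappa_j$. In the source, the $\varepsilon_j$ are independent and uniform on $[0,1]$, so the source density is $p=\prod_j\kappa_j$. For equations that are increasing in a continuous scalar noise, uniformity is only a choice of noise coordinates.

### 3.2 Domain adaptation problem setup

Let $\mathcal N$ be the weakly compact set of all product probability measures on $[0,1]^{d+1}$. The target law $Q$ is generated by the same equations (1), with $\varepsilon$ drawn from an unknown absolutely continuous $\mu\in\mathcal N$. Writing the noise in Gaussian coordinates shows that mean and variance shifts are special cases.

We observe samples from $p$ and from the covariate law $Q_X$. The target risk of a predictor $f$ is $R(f)=\mathbb E_Q(Y-f(X))^2$. The oracle risk $R^*$ is its infimum over all measurable $f$. We write $W$ for the 1-Wasserstein distance.

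**Unknown causal structure:** Every order $\sigma$ of the variables gives an SCM that generates $p$. Let $F_j^\sigma$ be the conditional distribution function of $V_j$ given its predecessors in $\sigma$. The map $F^\sigma=(F^\sigma_j)_j$ is a triangular bijection of the cube (Rosenblatt, 1952). Denote its inverse by $\pi_p^\sigma$. A *scenario* is a pair $(\sigma,\mu)$ with $\mu\in\mathcal N$, and its law is

$$Q_p^{\sigma,\mu}=(\pi^\sigma_p)_\#\mu .$$

The true target has this form, with $\sigma$ any causal order of $G$. So does every rival explanation by an SCM of type (1) on any other graph. Put

$$\Delta_p(\sigma)=\max_{j\ge1}\ \sup_{x,y,y'}|F_j^\sigma(y,x)-F_j^\sigma(y',x)|.$$

We call $\sigma$ *admissible* if $\Delta_p(\sigma)>0$, that is, if the label affects some covariate in the corresponding SCM.

### 3.3 The noise matching method

Suppose we have $n$ labeled source points and $n$ unlabeled target points. Let $\hat p$ be the source histogram with $\lceil n^{1/(2d+4)}\rceil$ bins per axis. Let $\hat P$ be the empirical law of the target covariates, and set $\lambda_n=n^{-1/(4d+8)}$. The laws that fit the data form the set

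$$\mathcal C_n=\Big\{Q_{\hat p}^{\sigma,\mu}:\ \mu\in\mathcal N,\ \ \Delta_{\hat p}(\sigma)\ge\lambda_n,\ \ W\big((Q_{\hat p}^{\sigma,\mu})_X,\hat P\big)\le\lambda_n\Big\}.$$

- **NM:** Choose any $\hat Q\in\mathcal C_n$ and put $r_n=\lambda_n+\operatorname{diam}_W\mathcal C_n$. Minimize the squared loss under $\hat Q$ over $[0,1]$-valued functions with Lipschitz constant at most $r_n^{-1/2}$.
- **NM$_B$:** Restrict $\mathcal C_n$ to noise laws whose marginal densities are $B$-Lipschitz. Choose any member $\hat Q$ and return $\mathbb E_{\hat Q}[Y\mid X]$.

Both methods return zero if $\hat p$ is not positive or if no law fits. Neither uses $G$.

### 3.4 Simple motivating examples

**Example 1: nonlinearity reveals a label shift.** With standard Gaussian noise and unknown shifts $a_j$, let

$$Y=a_0+\varepsilon_0,\qquad X_1=Y+a_1+\varepsilon_1,\qquad X_2=Y+bY^2+a_2+\varepsilon_2 .$$

If $b=0$, any change in $a_0$ can be hidden by changing $a_1$ and $a_2$. This is the ambiguity found by Chen and Bühlmann. If $b\ne0$, then $\operatorname{Cov}(X_1,X_2)=1+2ba_0$ determines $a_0$.

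**Example 2: nonlinearity alone is not enough.** Let $Y$ be a root and let every $\kappa_j$ be a polynomial. Then $p(x\mid y)$ has some degree $D$ in $y$. Add a small multiple of the Legendre polynomial of degree $D+1$ on $[0,1]$ to the density of $Y$. This preserves the covariate law and changes $\mathbb E[Y\mid X]$. Polynomial models are dense in $\mathcal M(G)$, so on such graphs identification cannot hold on any nonempty open set. A general theorem must therefore allow exceptional mechanisms.

## 4 Domain adaptation with theoretical guarantees

### 4.1 Anticausal and mixed domain adaptation with intervention on every variable

**Assumption 1.** In $G$, the label has a child, and its Markov blanket has at least two nodes.

**Theorem 1.** *Under Assumption 1, the following holds for generic $\kappa\in\mathcal M(G)$. The causal orders of $G$ are admissible. For every target $Q$, every admissible order $\sigma'$ and every $\mu'\in\mathcal N$,*

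$$(Q_p^{\sigma',\mu'})_X=Q_X\quad\Longrightarrow\quad Q_p^{\sigma',\mu'}=Q .$$

Appendix A proves Theorem 1. The exceptional set does not depend on the intervention, so an adversary may choose the target after seeing the mechanisms. The target noise densities need not be smooth, bounded or positive. A rival explanation may use a different graph and singular noise laws.

Admissibility cannot be dropped. If $Q_X$ equals the source covariate law, an order with $Y$ last fits the data for every law of the label noise.

**Corollary 2.** *For every $\kappa$ satisfying the conclusion of Theorem 1, and every target, $R(\hat f_{\mathrm{NM}})\to R^*$ almost surely.*

### 4.2 Failure scenarios

**Theorem 3.** *Suppose Assumption 1 fails. For all $\kappa$ in an open dense subset of $\mathcal M(G)$, there are two targets $Q,Q'$ of the same SCM, both with bounded noise densities, such that $Q_X=Q'_X$ and $\mathbb E_QY\ne\mathbb E_{Q'}Y$.*

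Appendix B gives the construction. The two targets generate identically distributed data. Every DA method therefore has expected excess risk at least $(\mathbb E_QY-\mathbb E_{Q'}Y)^2/4$ on one of them, at every sample size, even if it knows the SCM. The table summarizes the classification.

| Position of the label | Examples | Is the oracle risk attainable for all targets? |
|---|---|---|
| No child | $X_1\to Y\leftarrow X_2$ | Never |
| Blanket is a single child | $Y\to X_1\to X_2$ | No, on an open dense set |
| A child, and blanket of size at least 2 | $X_1\leftarrow Y\to X_2$; $\ X_1\to Y\to X_2$; $\ Y\to X_1\leftarrow X_2$ | Yes, generically |

### 4.3 Polynomial rates

The next result replaces topological genericity by an explicit random perturbation of an arbitrary model.

**Theorem 4.** *Under Assumption 1, fix $\kappa\in\mathcal M(G)$, an integer $\beta\ge2$ and $\epsilon>0$. Appendix C constructs random positive $C^\beta$ mechanisms $\kappa^\infty$ on $G$, with $\|\kappa^\infty-\kappa\|_{C^\beta}\le\epsilon$. There is $\gamma=\gamma(d,\beta)>0$ such that, almost surely, the model $\kappa^\infty$ has the following property.*

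*For every $B$ there is $C<\infty$ such that*

$$\|q-q'\|_\infty\le C\,W(Q_X,Q'_X)^\gamma \tag{2}$$

*whenever $q$ is the density of a target, $q'$ is the density of a scenario with admissible order, and both have $B$-Lipschitz marginal noise densities. For such targets, $R(\hat f_{\mathrm{NM}_B})-R^*=O(n^{-\gamma/(4d+8)})$ almost surely.*

### 4.4 Unbounded variables

Let $\mathcal M_{\mathbb R}(G)$ consist of the models (1) on $\mathbb R^{d+1}$ with standard Gaussian source noise, where each $f_j$ is smooth and is an increasing diffeomorphism of $\mathbb R$ in its noise argument. We use the topology of $C^\infty$ convergence on compact sets. This class contains the linear Gaussian SCMs on $G$.

**Corollary 5.** *Under Assumption 1, a generic model in $\mathcal M_{\mathbb R}(G)$ has the following property. Two absolutely continuous product noise laws with finite first moments that give the same covariate law also give the same joint law.*

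For mean shifts, the exceptions can be described explicitly. Consider $V_j=f_j(V_{\mathrm{pa}(j)})+a_j+\varepsilon_j$ with continuous $f_j$. Suppose the noise variables are independent, with positive densities and nowhere vanishing characteristic functions. Suppose also that $f_j$ is strictly monotone in $y$ for each child $j$ of $Y$. Define

$$\Gamma=\{\delta\in\mathbb R:\ f_j(y+\delta,\cdot)-f_j(y,\cdot)\text{ is a constant }c_j(\delta)\text{ for every child }j\}.$$

**Proposition 6.** *Shifts $a,a'$ give the same covariate law if and only if $\delta=a_0'-a_0$ lies in $\Gamma$, $a_j'=a_j-c_j(\delta)$ for every child, and $a_j'=a_j$ for every other covariate. The set $\Gamma$ is a closed subgroup of $\mathbb R$. It equals $\mathbb R$ exactly when every child's mechanism has the form $b_jy+g_j(x)$. For all other polynomial mechanisms, $\Gamma=\{0\}$.*

Appendix D contains the proof. Within this class, a continuum of indistinguishable targets arises only when the label enters linearly.

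## 5 Discussion

For generic mechanisms, fixed structural equations can replace invariant conditional distributions, additional sources and knowledge of the graph. The causal direction matters only through Assumption 1.

Several limits remain. We assume independent scalar noise and a continuous label, whereas Chen and Bühlmann also allow correlated covariate noise and cycles. Theorem 1 does not certify any particular model, and Section 4.4 takes the graph as known. The exponent in Theorem 4 is small, and noise matching searches over all orders. Sharp rates and efficient algorithms remain open.

## Appendix A. Proofs related to Theorem 1

We perturb the mechanisms on a grid of mesh $1/K$ and test the covariate law on $K^2$ cells. The interaction of two perturbations reveals the joint law of the label and two covariates. A fixed wrong explanation survives all tests with probability $\exp(-cK^{8/5})$, and only $\exp(O(K^{3/2}\log K))$ explanations need to be checked.

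### A.1 Probes, perturbations and local masses

A *probe* is a pair $(k,l)$ of distinct covariates in which $k$ is a child of $Y$, and $l$ is either adjacent to $Y$ (type I) or a parent of $k$ not adjacent to $Y$ (type II). An order *suits* the probe if $Y$ precedes at least one of $k,l$. Causal orders of $G$ suit every probe.

**Lemma 7.** *Under Assumption 1, every admissible order suits some probe.*

*Proof.* The label is independent of all other variables given its blanket. If it came after its whole blanket, no $F_j^\sigma$ with $j\ge1$ would depend on $y$. Hence it precedes a blanket node $j$.

If $j$ is a child, take $k=j$. Let $l$ be another neighbor of $Y$ if there is one. Otherwise Assumption 1 provides another parent $l$ of $k$. If $j$ is a parent, take $l=j$ and any child $k$. In the remaining case, take $l=j$ and a common child $k$ of $j$ and $Y$. ∎

**Bumps.** Fix a probe and an integer $\alpha\ge8$, and put $L=2\alpha+8$. Fix a nonzero $b\in C_c^\infty(0,1)$. Let $g(t)$ be a multiple of $b(t)\cos(\omega t)$, and set $\varphi=g^{(L)}$ and $\Phi=g^{(L-1)}$, normalized so that $\int\varphi^2=1$. By Leibniz's rule, a large enough $\omega=\omega(\alpha)$ gives

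$$|\Phi|\le C_0/\omega,\qquad|\varphi|\le C_0,\qquad|\varphi'|\le C_0\omega,\qquad|\varphi''|\le C_0\omega^2, \tag{3}$$

with $C_0$ independent of $\alpha$. Divide $[0,1]$ into $K$ equal intervals $I_0,\dots,I_{K-1}$, and put $\varphi_i(t)=\varphi(Kt-i)$. Integration by parts gives

$$\Big|\int u\,\varphi_i\Big|\le \|g\|_1\,\|u^{(L)}\|_\infty\,K^{-L-1}. \tag{4}$$

**The perturbation.** Let $\rho=K^{-\alpha}$, and let $\theta_{im},\eta_{mh}$ be independent and uniform on $[0,1]$. Define

$$\xi=\rho\sum_{i,m}\theta_{im}\varphi_i(x_l)\varphi_m(y),\qquad \zeta=\rho\sum_{m,h}\eta_{mh}\varphi_m(y)\varphi_h(x_k).$$

For type I, multiply $\kappa_k$ by $1+\zeta$, and multiply the mechanism at the head of the edge between $l$ and $Y$ by $1+\xi$. For type II, multiply $\kappa_k$ by $1+\xi\zeta$. For large $K$, renormalizing gives $\tilde\kappa\in\mathcal M(G)$, with source density $\tilde p$.

Let $\Lambda\ge2$ bound all $1/\kappa_j$ and all derivatives of the $\kappa_j$ up to order $4\alpha+16$. In Sections A.1–A.3, implied constants are bounded by powers of $\Lambda$ depending only on $d$ and $\alpha$. This is because they arise from a bounded number of applications of the product, quotient, chain and inverse function rules. They are uniform in all other quantities. In particular,

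$$\|\tilde\kappa-\kappa\|_{C^r}=O(K^{r-\alpha}),\qquad 0\le r\le4\alpha+16. \tag{5}$$

By (4), the normalizers are $1+O(K^{-L})$. Up to a uniform error $O(K^{-L})$, we thus have

$$\tilde p=p(1+\xi)(1+\zeta)\ \ \text{(type I)},\qquad \tilde p=p(1+\xi\zeta)\ \ \text{(type II)}. \tag{6}$$

**Tests.** Fix a nonnegative $\vartheta\in C_c^\infty(-1,1)$ whose integer translates sum to one. Let $\mathcal X_K$ be the set of functions

$$\chi(x)=\prod_{j=1}^d\vartheta(Mx_j-n_j),$$

for integers $2\le M\le\sqrt K$ and $1\le n_j<M$. It has at most $K^d$ members, and their derivatives of order $r$ are $O(K^{r/2})$. The tests are $\psi_{ih}(x)=\chi(x)\varphi_i(x_l)\varphi_h(x_k)$.

**Local masses.** Let $\sigma$ suit the probe. Since (6) and the tests are symmetric in $k,l$, we write all formulas for the case where $k$ is the last of the nodes $k,l,0$ in $\sigma$. In the other case, exchange the roles of $k$ and $l$. Let $a$ be the later and $a'$ the earlier of $l,0$.

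*Cell* $(i,m,h)$ is the set $\{x_l\in I_i,\ y\in I_m,\ x_k\in I_h\}$. On it, use the coordinates

$$z=(z_l,z_0,z_k)=(Kx_l-i,\ Ky-m,\ Kx_k-h).$$

Put

$$H(z)=-\varphi(z_l)\varphi(z_0)\Phi(z_k)\varphi'(z_k),\qquad\Psi(z)=\Phi(z_a)\varphi(z_{a'}).$$

For type I, let $S_0=-\Psi\,\partial_{z_a}H$ and $S_1=-\Psi\,\partial_{z_k}H$. For type II, let $S_0=\varphi(z_l)\varphi(z_0)H$ and $S_1=0$. Integration by parts and (3) give

$$\int S_0=1,\qquad\int S_1=0,\qquad |S_0|+|S_1|\le C\ \text{ uniformly in }\alpha. \tag{7}$$

With $\pi=\pi_p^\sigma$, let $c(v)=(\partial_{u_a}\pi_k/\partial_{u_a}\pi_a)(F^\sigma(v))$. The *local masses* of a scenario are

$$A_{imh}(p)=K^3\int\chi(x)\,[S_0(z)+c(v)S_1(z)]\ Q_p^{\sigma,\mu}(dv).$$

Two scenarios whose orders suit the probe are *$K$-distinct under $p$* if, for some $\chi\in\mathcal X_K$, their local masses differ by at least $K^{-1/5}$ on at least $K^{14/5}$ cells.

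**Proposition 8.** *There is $C_1=C_1(d,\alpha)\ge1$ such that, for $K\ge\Lambda^{C_1}$, the following holds with probability at least $1-e^{-K}$. Every pair of scenarios that is $K$-distinct under $\tilde p$ has, under $\tilde p$, covariate laws at $W$-distance at least $K^{-2\alpha-8}$.*

### A.2 Three lemmas

For a suited scenario and $\chi\in\mathcal X_K$, write

$$D_{ih}(\theta,\eta)=K^3\rho^{-2}\int\psi_{ih}\,dQ_{\tilde p}^{\sigma,\mu}.$$

**Lemma 9 (interaction).** *There is an array $T$, not depending on the random coefficients, such that for all $\theta,\theta',\eta,\eta'$ with entries in $[0,1]$,*

$$\begin{aligned}&D_{ih}(\theta,\eta)-D_{ih}(\theta',\eta)-D_{ih}(\theta,\eta')+D_{ih}(\theta',\eta')\\&\qquad=\sum_mT_{imh}(\theta_{im}-\theta'_{im})(\eta_{mh}-\eta'_{mh})+O(K^{-4}).\end{aligned} \tag{8}$$

*Moreover,*

$$\sum_{i,m,h}|T_{imh}-A_{imh}(\tilde p)|=O(K^{5/2}). \tag{9}$$

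*Proof.* We first treat type I. Write $F=F^\sigma$ and $Q=Q_p^{\sigma,\mu}$, and let $\kappa_j^\sigma$ be the conditional densities of $p$ in the order $\sigma$.

*Step 1: the perturbed equations.* Integrate the variables out of (6), from last to first. By (4), $\zeta$ disappears when $x_k$ is integrated, and $\xi$ disappears when $v_a$ is integrated, with errors $O(K^{-L})$. This step uses that $Y$ is not the last of the three nodes. Up to $O(K^{-L})$, the conditional densities of $\tilde p$ are therefore $\kappa_a^\sigma(1+\xi)$ at $a$, $\kappa_k^\sigma(1+\zeta)$ at $k$, and $\kappa_j^\sigma$ elsewhere.

For smooth $u$, repeated integration by parts gives

$$\int_0^t u\,\varphi_i=\sum_{r=0}^{L-1}(-1)^rK^{-r-1}u^{(r)}(t)\,g^{(L-1-r)}(Kt-i)+O(K^{-L-1}).$$

Hence the triangular map of $\tilde p$ is within $O(K^{-L})$ of

$$F^{\theta,\eta}=F+\rho\sum_{i,m}\theta_{im}\Xi_{im}\,e_a+\rho\sum_{m,h}\eta_{mh}Z_{mh}\,e_k,$$

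where $e_a,e_k$ are coordinate vectors and

$$\Xi_{im}=K^{-1}\kappa_a^\sigma\,\Psi(z)+K^{-2}E_1,\qquad Z_{mh}=K^{-1}\kappa_k^\sigma\,\varphi(z_0)\Phi(z_k)+K^{-2}E_2 .$$

Here $E_1,E_2$ are smooth functions of $(v,z,1/K)$. The function $\Xi_{im}$ vanishes unless $z_l,z_0\in\operatorname{supp}b$, and $Z_{mh}$ vanishes unless $z_0,z_k\in\operatorname{supp}b$.

The Jacobian of $F^{\theta,\eta}$ is within $O(\rho)$ of that of $F$, and each component still fixes the endpoints $0,1$. So $F^{\theta,\eta}$ is a triangular diffeomorphism of the cube with an $O(1)$-Lipschitz inverse. That inverse is within $O(K^{-L})$ of $\pi^\sigma_{\tilde p}$. Since the tests are $O(K)$-Lipschitz and $4+2\alpha-L=-4$,

$$D_{ih}=K^3\rho^{-2}\int\psi_{ih}(v')\,Q(dv)+O(K^{-4}),\qquad v'=(F^{\theta,\eta})^{-1}(F(v)).$$

*Step 2: locality.* We have $|v'-v|=O(\rho/K)$, while all bumps stay a fixed multiple of $1/K$ away from the cell walls. So $\psi_{ih}(v')=0$ unless $v$ lies in cell $(i,m,h)$ for some $m$. For such $v$, only $\Xi=\Xi_{im}$ and $Z=Z_{mh}$ affect $v'$. Define

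$$\tau^a_s=(F+s\Xi e_a)^{-1}\circ F,\qquad \tau^k_t=(F+tZe_k)^{-1}\circ F.$$

The map $\tau_t^k$ fixes the coordinates before $k$, so it preserves $\Xi$. Adding the two defining equations shows that $v'=\tau_t^k(\tau_s^a v)$, with $s=\rho\theta_{im}$ and $t=\rho\eta_{mh}$.

Let $J(v;s,t)=\psi_{ih}(\tau_t^k\tau_s^av)$. In the variable $Kv$, the functions $KF$, $K\Xi$, $KZ$ and $\psi_{ih}$ have bounded derivatives of orders one to three. By the implicit function theorem, the third derivatives of $J$ in $(s,t)\in[0,\rho]^2$ are $O(1)$. Taking the double difference and using $K^3\rho\le K^{-5}$ gives (8), with

$$T_{imh}=K^3\int_{\text{cell }(i,m,h)}\partial_s\partial_tJ(v;0,0)\,Q(dv).$$

*Step 3: the mixed derivative.* The initial velocities of $\tau^a_s$ and $\tau^k_t$ are $U_a=-\Xi\,(DF)^{-1}e_a$ and $U_k=-Z\,(DF)^{-1}e_k$. Viewing them as differential operators, $\partial_s\partial_tJ(v;0,0)=U_aU_k\psi_{ih}(v)$. By triangularity, their leading parts are

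$$-K^{-1}\Psi(z)\,(\partial_a+c\,\partial_k+\cdots)\qquad\text{and}\qquad-K^{-1}\varphi(z_0)\Phi(z_k)\,(\partial_k+\cdots).$$

The dots stand for derivatives, with smooth coefficients, in coordinates outside $\{l,0,k\}$. A derivative contributes a factor $K$ when it falls on $z$, a factor $O(\sqrt K)$ when it falls on $\chi$, and $O(1)$ otherwise. Therefore

$$U_aU_k\psi_{ih}=\chi\,(S_0+cS_1)+O(K^{-1/2}).$$

Summing over the disjoint cells gives (9) with $p$ in place of $\tilde p$. By (5), passing to $\tilde p$ changes $\pi$ by $O(\rho)$ and $c$ by $O(K\rho)$. Each local mass then changes by $O(K^4\rho)$, for a total of $O(K^{7-\alpha})$. This proves (9).

For type II, only the conditional density at $k$ changes, by the factor $1+\xi\zeta$. The same steps apply with $J=\psi_{ih}(\tau^k_{st}v)$, where $Z$ carries the extra factor $\varphi(z_l)\varphi(z_0)$. The mixed derivative is then $U_k\psi_{ih}=\chi S_0+O(K^{-1/2})$. ∎

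**Lemma 10 (small balls).** *Let $T$ be a $K\times K\times K$ array with at least $K^{14/5}/2$ entries of modulus at least $K^{-1/5}/2$. Let $\bar\theta_{im},\bar\eta_{mh}$ be independent, with densities at most one. For $K$ above an absolute constant, and with an absolute $c>0$,*

$$\mathbb P\Big(\max_{i,h}\Big|\sum_mT_{imh}\bar\theta_{im}\bar\eta_{mh}\Big|\le K^{-2}\Big)\le\exp(-cK^{8/5}).$$

*Proof.* Suppose $Z$ has at most $K$ independent coordinates with densities at most $b_0$, and $M$ is a matrix with $r$ linearly independent rows. Then

$$\mathbb P(\|MZ\|_\infty\le t)\le\frac{(2tb_0\sqrt K)^r}{\sqrt{\det MM^\top}}. \tag{10}$$

Indeed, Cauchy–Binet gives an $r\times r$ minor of modulus at least $K^{-r/2}\sqrt{\det MM^\top}$. Condition on the other coordinates and change variables.

Call the entries in the hypothesis *large*. By counting, at least $K^{4/5}/4$ indices $h$ have at least $K^{9/5}/4$ large entries. Each such $h$ has at least $K^{4/5}/8$ rows $i$ with at least $K^{4/5}/8$ large entries. Put $r=\lfloor K^{4/5}/16\rfloor$. Select $r$ such indices $h$, then $2r$ such rows for each, and $2r$ large entries in each row.

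Fix a selected $h$. The vectors $R_i=(T_{imh}\bar\theta_{im})_m$ are independent. Inspect the selected rows in turn. Keep a row if its distance from the span of the kept rows exceeds $1/K$, and stop when $r$ are kept.

Before stopping, project that span onto the $2r$ selected coordinates of the current row. The orthogonal complement of the projection contains $r$ orthonormal vectors. By (10) with $b_0=2K^{1/5}$, the conditional probability of rejection is at most $(4K^{-3/10})^r\le e^{-r}$. Keeping fewer than $r$ rows requires at least $r$ rejections, which has probability at most $4^re^{-r^2}$.

Now condition on a $\bar\theta$ for which $r$ rows are kept for every selected $h$. Their Gram determinant is at least $K^{-2r}$. By (10), the probability that all their inner products with $(\bar\eta_{mh})_m$ have modulus at most $K^{-2}$ is at most $(2K^{-1/2})^r\le e^{-r}$. These events are independent over $h$. The total probability is at most $(r4^r+1)e^{-r^2}$. ∎

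**Lemma 11 (counting interventions).** *There is a deterministic partition of $\mathcal N$ into $\exp(O(K^{3/2}\log K))$ classes, on each of which every $D_{ih}(\theta,\eta)$ varies by $O(K^{-5})$, uniformly in $\sigma,\chi,\theta,\eta$.*

*Proof.* Let $r_*=4\alpha+16$. By (5), the triangular map $\tilde F$ of $\tilde p$ has derivatives $O(K^{r-1})$ of each order $1\le r\le r_*$, and its inverse Jacobian is bounded. So $K\tilde F(\cdot/K)$ and its inverse have bounded derivatives of these orders. It follows that $\psi_{ih}\circ\pi^\sigma_{\tilde p}$ has derivatives $O(K^r)$ of each order $r\le r_*$.

Divide each noise axis into $N=\lceil K^{3/2}\rceil$ equal intervals $B_0,\dots,B_{N-1}$. On each resulting cube, replace $\psi_{ih}\circ\pi^\sigma_{\tilde p}$ by its Taylor polynomial of degree $r_*-1$. The error is $O((K/N)^{r_*})=O(K^{-2\alpha-8})$, and the coefficients in the local variables $Nu_j-t$ are $O(1)$.

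Since $\mu$ is a product measure, the integral of this piecewise polynomial depends only on the moments

$$\int_{B_t}(Nu-t)^r\,\mu_j(du)\in[0,1],\qquad 0\le j\le d,\quad 0\le t<N,\quad 0\le r<r_* .$$

Partition $\mathcal N$ by rounding these $(d+1)Nr_*$ numbers to precision $K^{-2\alpha-10}$. For fixed $j$ and $r$, their sum over $t$ is at most one. Exchanging one marginal at a time therefore changes the polynomial integral by $O(NK^{-2\alpha-10})$ within a class. Multiplying both errors by $K^3\rho^{-2}=K^{2\alpha+3}$ finishes the proof. ∎

### A.3 Proof of Proposition 8

Fix $\chi$, two suited orders, and two classes from Lemma 11. If these classes contain a pair of scenarios for which $T-T'$ satisfies the hypothesis of Lemma 10, choose one such pair as a representative. This choice is deterministic.

Let $\mathcal E(\theta,\eta)$ be the event that the representative has $\max_{i,h}|D_{ih}-D'_{ih}|\le K^{-3}$. Take independent copies $\theta',\eta'$. Two applications of Cauchy–Schwarz give

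$$\mathbb P(\mathcal E)^4\le\mathbb P\big(\mathcal E(\theta,\eta)\cap\mathcal E(\theta',\eta)\cap\mathcal E(\theta,\eta')\cap\mathcal E(\theta',\eta')\big).$$

By (8), the event on the right implies the event of Lemma 10 for the array $T-T'$, with $\bar\theta=\theta-\theta'$ and $\bar\eta=\eta-\eta'$. Hence $\mathbb P(\mathcal E)\le\exp(-cK^{8/5}/4)$. There are $\exp(O(K^{3/2}\log K))$ representatives. With probability at least $1-e^{-K}$, none of their events occurs.

On that event, consider any pair that is $K$-distinct under $\tilde p$. By (9), only $O(K^{27/10})$ cells have $|T-A|+|T'-A'|\ge K^{-1/5}/2$. So $T-T'$ satisfies the hypothesis of Lemma 10, and the pair's classes have a representative. Lemma 11 then gives $\max|D-D'|\ge K^{-3}/2$.

Some $O(K)$-Lipschitz test thus separates the two covariate laws by $K^{-2\alpha-6}/2$, and their distance is at least $K^{-2\alpha-8}$. Each use of "large $K$" required a fixed positive power of $K$ to exceed an implied constant. Hence $K\ge\Lambda^{C_1}$ suffices. ∎

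### A.4 Proof of Theorem 1

For a probe and an integer $N$, let $\mathcal O_N$ be the set of $\kappa$ for which there exist $\alpha\ge8$ and $K\ge N$ such that no $K$-distinct pair has equal covariate laws.

This set is open. For fixed $\alpha$ and $K$, scenario laws and local masses are continuous in $(\kappa,\mu)$. The triples $(\kappa,\mu,\mu')$ that give a $K$-distinct pair with equal covariate laws therefore form a closed set. Its projection to $\mathcal M(G)$ is closed because $\mathcal N^2$ is compact.

The set is also dense. Given $\kappa$ and $r$, take $\alpha>r$ and $K$ large, and apply Proposition 8 and (5).

Intersect the $\mathcal O_N$ over all $N$ and all probes. Intersect also with the open dense set on which some child's mechanism depends on $y$, so that causal orders are admissible. Let $\kappa$ belong to the resulting generic set.

Let $Q'=Q_p^{\sigma',\mu'}$, with $\sigma'$ admissible and $Q'_X=Q_X$. By Lemma 7, both orders suit a common probe. Along some sequence $(\alpha,K)$ with $K\to\infty$, the two scenarios are not $K$-distinct.

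Fix $\chi\in\bigcup_K\mathcal X_K$, and regard the local masses as step functions on $[0,1]^3$. Along the sequence, their difference tends to zero in Lebesgue measure. Let $\bar Q_\chi$ and $\bar Q'_\chi$ be the marginals of $\chi Q$ and $\chi Q'$ on $(x_l,y,x_k)$.

For a finite signed measure $\varrho$ on $[0,1]^3$, let $\dot\varrho$ be the density of its absolutely continuous part. Lebesgue's differentiation theorem states that, for almost every $w$,

$$K^3\,\big|\varrho-\dot\varrho(w)\,\mathrm{Leb}\big|(\text{grid cube containing }w)\to0 .$$

Apply this to the marginals of $\chi Q$ and $\chi cQ$, and likewise for $Q'$, and use (7). The two step functions converge almost everywhere to the densities of the absolutely continuous parts of $\bar Q_\chi$ and $\bar Q'_\chi$. These densities must agree.

Since $Q$ is absolutely continuous, $\bar Q'_\chi\ge\bar Q_\chi$. In particular,

$$\int\chi(x)u(y)\,dQ'\ge\int\chi(x)u(y)\,dQ\qquad\text{for all continuous }u\ge0.$$

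Every nonnegative continuous function with compact support in the open cube is a uniform limit of sums of such products. So $Q'\ge Q$ on the open cube, which has $Q$-mass one. Both are probability measures, and hence $Q'=Q$. ∎

### A.5 Proof of Corollary 2

By Hoeffding's inequality and Borel–Cantelli, almost surely all source and target bin frequencies are eventually within $n^{-1/2}\log n$ of their means. Since $p$ is Lipschitz,

$$\|\hat p-p\|_\infty+W(\hat P,Q_X)=O(n^{-1/(2d+4)}\log n)=o(\lambda_n).$$

The triangular maps of $\hat p$ and $p$ then differ uniformly by $o(\lambda_n)$. So do their inverses, because $\pi_p^\sigma$ is Lipschitz. Eventually the threshold on $\Delta_{\hat p}$ retains exactly the admissible orders, and $\mathcal C_n$ contains the plug-in law of the true scenario. Thus $W(\hat Q,Q)\le r_n$.

Any sequence of members of $\mathcal C_n$ has a subsequence along which the order is constant and the noise laws converge. The limit is a scenario with admissible order and covariate law $Q_X$. By Theorem 1, its law is $Q$. Hence $r_n\to0$.

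For the predictors used by NM, the squared loss is $2(1+r_n^{-1/2})$-Lipschitz. Their risks under $\hat Q$ and $Q$ therefore differ uniformly by $O(r_n^{1/2})$. The claim follows because $[0,1]$-valued Lipschitz functions approximate $\mathbb E_Q[Y\mid X]$ in $L^2(Q_X)$. ∎

### A.6 Proof of Corollary 5

The space $\mathcal M_{\mathbb R}(G)$ is a $G_\delta$ subset of a Fréchet space, so it is a Baire space. Apply the Gaussian distribution function to all variables and all noise terms, which places the models on the open cube. By a cutoff, any model can be modified outside a given compact set so that $f_j(v,u)=u$ outside a larger one. The modified model belongs to $\mathcal M(G)$. Hence $\mathcal M(G)$ is dense in $\mathcal M_{\mathbb R}(G)$.

Repeat Section A.4 with both scenarios in one causal order. At scale $K$, use only noise laws whose marginals have first absolute moment at most $K$ on the original scale. They form a weakly compact set.

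The integrands of the local masses have compact support in the open cube. So local masses and scenario laws remain jointly continuous, and $\mathcal O_N$ is open. It is dense by Proposition 8. A fixed pair with finite first moments is included for all large $K$. The rest of Section A.4 is unchanged, since the differentiation theorem also applies to locally finite measures. ∎

## Appendix B. Proof of Theorem 3

If $Y$ has no child, let its noise be uniform on $[0,1/2]$ in one target and on $[1/2,1]$ in the other. This works for every $\kappa$.

Otherwise $Y$ is a root with a single child, say $X_1$, which has no other parent. Any bounded density for $Y$ can then be produced by a bounded noise density. Leaving the other noise laws unchanged, it suffices to match the law of $X_1$.

Write $\kappa(x,y)=\kappa_1(x\mid y)$ and $F(x,y)=\int_0^x\kappa(t,y)\,dt$. Assume that $\kappa(0,\cdot)$ is not constant, which is an open dense condition. After reflecting $y$ if necessary, there are $x_0>0$ and $J=[y_0,y_1]$ such that $\partial_yF/x$ is smooth and positive on $[0,x_0]\times J$. Put

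$$b=\partial_yF/\kappa,\qquad b_0(x)=b(x,y_0),\qquad m=b_0/b .$$

Then $m$ is smooth on this rectangle, and $m(x,y_0)=1$.

Fix $0<x_1<x_0$ and let $u_0=F(x_1,y_0)$. For a label density $g$ on $J$, and $w\in L^\infty[0,u_0]$ extended by zero, define

$$(A_gw)(x)=\int_Jw(F(x,y))\,\kappa(x,y)\,g(y)\,dy .$$

When $w$ is a noise density, this is the density of $X_1$. It vanishes for $x>x_1$.

Let $\mathcal L=1-\lambda^{-1}b_0\,\partial_x$, and suppose $g$ is smooth on $J$ with $g(y_1)=0$. Since $b_0\,\partial_x(w\circ F)=m\,\partial_y(w\circ F)$, integration by parts gives, on $(0,x_0)$,

$$\begin{aligned}\mathcal LA_gw={}&\frac{g(y_0)}{\lambda}\,Ew\\&+\int_J(w\circ F)\Big[\kappa(1-m)g+m\kappa\Big(g+\frac{g'}\lambda\Big)+\frac g\lambda\big(\partial_y(m\kappa)-b_0\partial_x\kappa\big)\Big]dy,\end{aligned}$$

where $(Ew)(x)=\kappa(x,y_0)\,w(F(x,y_0))$. For bounded $w$, the identity holds in distributions by $L^1$ approximation. The map $E$ is an isomorphism from $L^\infty[0,u_0]$ onto $L^\infty[0,x_1]$.

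For $s\in\{1,1+\epsilon\}$, let $g_s$ be the probability density on $J$ proportional to $e^{-s\lambda y}-e^{-s\lambda y_1}$. As $\lambda\to\infty$,

$$\frac{g_s(y_0)}\lambda\to s,\qquad\Big\|g_s+\frac{g_s'}\lambda\Big\|_1\to s-1,\qquad\lambda\int_J(y-y_0)g_s\to\frac1s .$$

Since $|1-m|\le C(y-y_0)$, the operator norm of $\mathcal LA_{g_s}-E$ is at most $C\epsilon+o(1)$. Choose $\epsilon$ small and then $\lambda$ large. A Neumann series solves $\mathcal LA_{g_s}w_s=E1$ with $1/2\le w_s\le3/2$ on $[0,u_0]$.

The difference $A_{g_1}w_1-A_{g_{1+\epsilon}}w_{1+\epsilon}$ solves the first-order equation $\mathcal Lv=0$ on $(0,x_0)$, where $b_0>0$. It vanishes beyond $x_1$, so it vanishes identically. Integrating over $x$ gives $\int w_1=\int w_{1+\epsilon}$.

Dividing by this common integral produces two bounded noise densities, and hence two targets with the same covariate law. Their label means are $y_0+(1+o(1))/(s\lambda)$, which differ. ∎

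## Appendix C. Proof of Theorem 4

**Construction.** Let $\alpha=\max(8,\beta+1)$ and $K_{r+1}=K_r^\nu$, for an integer $\nu$ chosen below. Starting from $\kappa^0=\kappa$, obtain $\kappa^r$ from $\kappa^{r-1}$ by the perturbation of Section A.1 at scale $K_r$. Use fresh coefficients at each step, and cycle through the probes, of which there are at most $d^2$.

For derivatives up to order $\beta$, the constant in (5) depends only on $d$, $\alpha$ and the $C^\beta$ norm of the current mechanisms. For large $K_1$, induction shows that the increments are $O(K_r^{-1})$ in $C^\beta$. The mechanisms stay uniformly positive, stay within $\epsilon$ of $\kappa$, and converge to a limit $\kappa^\infty$.

Let $\Lambda_r$ be the bound $\Lambda$ for $\kappa^r$. If $\Lambda_{r-1}\le K_r$, then (5) gives $\Lambda_r\le K_r^{C_2}$ with $C_2=C_2(d,\alpha)$. Take $\nu\ge\max(4,C_1C_2)$ and $K_1\ge\Lambda_0^{C_1}$. Proposition 8 then applies at every step, conditionally on the past. By Borel–Cantelli, its conclusion almost surely holds at all large steps. Also,

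$$\|\kappa^\infty-\kappa^r\|_\infty=O(K_r^{-4\alpha}). \tag{11}$$

**Stability.** Constants may now depend on $B$ and on the realized model. By Lemma 7, the two scenarios suit a common probe. Let $\delta=\|q-q'\|_\infty>0$. A scenario with marginal noise densities $w_j$ has density $p\prod_jw_j(F_j^\sigma)$. These densities are bounded and Lipschitz under every $\kappa^r$, uniformly in $r$. So are the functions $c$, because $\beta\ge2$.

Choose the first step $r$ that uses this probe and has $K=K_r\ge(C/\delta)^{15d}$. Here $C$ is large enough for the conclusion of Proposition 8 to hold at that step. Then $K\le C'\delta^{-15d\nu^{d^2}}$.

By (11), under $\kappa^r$ the difference of the two densities has constant sign and modulus at least $\delta/2$ on a cube whose side is of order $\delta$. Some $\chi\in\mathcal X_K$, with $M$ of order $1/\delta$, is supported in the covariate projection of this cube. Multiply the density difference by $\chi$ and take its marginal on $(x_l,y,x_k)$. This marginal has modulus at least $c_1\delta^{d-1}$ on a cube of side $c_1\delta$, for some $c_1>0$.

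By (7) and Lipschitz continuity, the difference of local masses equals this marginal up to $O(K^{-1/2})$. So it has modulus at least $c_1\delta^{d-1}/2$ on at least $(c_1\delta K/2)^3$ cells. For large $C$, the pair is therefore $K$-distinct.

Its covariate laws are at distance at least $K^{-2\alpha-8}$ under $\kappa^r$. By (11), they are at least half that far apart under $\kappa^\infty$. This proves (2), with $1/\gamma=15d\,\nu^{d^2}(2\alpha+8)$.

**Target risk.** The stability argument also applies to two scenarios in a causal order. That order must be admissible, since otherwise changing the label noise would contradict (2).

The estimates in Section A.5 show that NM$_B$ eventually selects an admissible order. Let $q'$ be the density of the selected scenario under the true source. Then $W(Q'_X,Q_X)\le3\lambda_n$ and $\|\hat q-q'\|_\infty=O(\lambda_n)$. By (2), $\|\hat q-q\|_\infty=O(\lambda_n^\gamma)$. The predictor minimizes a $[0,1]$-valued loss under $\hat Q$, so its excess target risk is at most $2\|\hat q-q\|_1=O(\lambda_n^\gamma)$. ∎

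## Appendix D. Proof of Proposition 6

Generate both models from the same noise. Under the stated relations between $a$ and $a'$, induction along a causal order gives $Y'=Y+\delta$ and $X'=X$.

Conversely, suppose the covariate laws agree. Assume inductively that the covariates preceding $j$ coincide in the two models. If $Y$ precedes $j$, then $Y'=Y+\delta$.

If $j$ is not a child of $Y$, then $X_j'=X_j+a_j'-a_j$. Equality in law forces $a_j'=a_j$.

If $j$ is a child, condition on the preceding covariates being $x$, and cancel the characteristic function of $\varepsilon_j$. For almost every $x$,

$$f_j(Y,x)+a_j\ \overset{d}{=}\ f_j(Y+\delta,x)+a'_j$$

under the conditional law of $Y$, which has a positive density. Both sides are continuous functions of $Y$ and are strictly monotone in the same direction. Comparing quantiles shows that the two functions agree for all $y$. By continuity they agree for all $x$ as well. This gives the required relation at $j$ and shows that $X_j'=X_j$, completing the induction.

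The set $\Gamma$ is a closed subgroup by its definition and continuity. If $\Gamma=\mathbb R$, each $c_j$ is continuous and additive, so $f_j=b_jy+g_j(x)$. The converse is immediate. If $0\ne\delta\in\Gamma$, then $f_j-c_j(\delta)y/\delta$ is periodic in $y$. A polynomial with this property does not depend on $y$. ∎

## References

- L. Chen, M. Zaharia and J. Zou (2022). Estimating and explaining model performance when both covariates and labels shift. arXiv:2209.08436.
- Y. Chen and P. Bühlmann (2021). Domain adaptation under structural causal models. *JMLR* 22.
- K. Costello, T. Tao and V. Vu (2006). Random symmetric matrices are almost surely nonsingular. *Duke Math. J.* 135.
- K. Du and Y. Xiang (2022). Learning invariant representations under general interventions on the response. arXiv:2208.10027.
- S. Garg, Y. Wu, S. Balakrishnan and Z. Lipton (2020). A unified view of label shift estimation. arXiv:2003.07554.
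- É. Gassiat, S. Le Corff and L. Lehéricy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50.
- A. Goddard and Y. Xiang (2026). Partial invariance for classification under structural causal models. arXiv:2611.02254.
- M. Gong, K. Zhang, B. Huang, C. Glymour, D. Tao and K. Batmanghelich (2018). Causal generative domain adaptation networks. arXiv:1804.04333.
- W. Ha and Y. Chen (2025). When few labeled target data suffice. arXiv:2507.14661.
- Y. Hu and S. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.
- B. Hunt and V. Kaloshin (1999). Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity* 12.
- A. Kolmogorov and V. Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- L. Kong et al. (2022). Partial disentanglement for domain adaptation. *ICML*.
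- I. Kotlarski (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20.
- S. Magliacane et al. (2018). Domain adaptation by using causal inference to predict invariant conditional distributions. *NeurIPS*.
- F. Montagna and F. Locatello (2026). Causal learning with the invariance principle. arXiv:2605.13589.
- I. Ng, Y. Li, Z. Li, Y. Zheng, G. Chen and K. Zhang (2025). A general representation-based approach to multi-source domain adaptation. *ICML*; arXiv:2604.23790.
- M. Rosenblatt (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* 23.
- T. Sauer, J. Yorke and M. Casdagli (1991). Embedology. *J. Stat. Phys.* 65.
- S. Schennach and Y. Hu (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *JASA* 108.
- B. Schölkopf et al. (2012). On causal and anticausal learning. *ICML*.
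- T. Teshima, I. Sato and M. Sugiyama (2020). Few-shot domain adaptation by causal mechanism transfer. *ICML*.
- K. Wu, Y. Chen, W. Ha and B. Yu (2023). Prominent roles of conditionally invariant components in domain adaptation. arXiv:2309.10301.
- K. Zhang, B. Schölkopf, K. Muandet and Z. Wang (2013). Domain adaptation under target and conditional shift. *ICML*.
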